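# Sharp Limits to Discrimination between Gaussian Process Models with Different Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well $n$ noise-free observations can separate two zero-mean Gaussian processes with covariances $\exp(-\alpha_0\gamma)$ and $\exp(-\alpha_1\gamma)$, where $\gamma$ is a variogram and $r=\alpha_1/\alpha_0>1$ is fixed. Two limits are established, uniformly over variograms, design spaces and static or sequential designs. First, the symmetric Kullback–Leibler divergence is at most $(2r-1)^{n+o(n)}$. Second, the average probability of selecting the wrong model is at least $r^{-n^2/4-o(n^2)}$. Both rates are attained by the squared exponential kernel with static points on a line segment. For that kernel on the line, and $n$ above an explicit threshold, we also obtain the supremum of the divergence over static designs in closed form.

## 1 Introduction

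The covariance kernel governs the predictions of a Gaussian process model, and an experiment may be run just to decide between two candidates. For regression with independent errors, such experiments have a well-developed theory, going back to Atkinson and Fedorov (1975). Yousefi et al. (2022) took up the problem for Gaussian processes. They proposed sequential, incremental and static constructions, used the symmetric Kullback–Leibler criterion $\Phi_{KL}$ as a reference, and compared designs through simulated hit rates. Their static $\Phi_{KL}$ designs are computed numerically, which leaves open what the best design can achieve. Their Example 2 gives a clue. For the kernels $\exp(-\alpha_i|x-x'|)$ on an interval, a new point is best placed next to an old one, where it adds $(r-1)^2/(2r)$ to the criterion, with $r=\alpha_1/\alpha_0$.

We determine how far this can be improved, for noise-free observations and given $r$, if one may choose any design, proceed sequentially, increase the dimension, and replace $|x-x'|$ by any variogram.

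The closest earlier results concern the line or a fixed sample size. Collapsing designs are known from the estimation of the Ornstein–Uhlenbeck correlation parameter (Zagoraiou and Baldi Antognini, 2009). For the squared exponential kernel, Loh and Lam (2000) study likelihoods on regular lattices. The flat limit of kernel matrices for fixed $n$ is described by Barthelmé and Usevich (2021). Univariate Gaussian determinants are studied by Bos and Maier (2002) and Floater (2026), where the connection with unitary integrals appears. Floater's bounds give the ratio of the two determinants on a bounded interval up to a factor $e^{O(n)}$; see Pramanick and Karvonen (2026). Erdélyi et al. (2020) bound univariate exponential sums under a Gaussian weight, uniformly in the frequencies but without sharp constants. Finally, an inequality of Vybíral (2020) bounds the rougher kernel matrix from below by the smoother one. We need the opposite comparison, for which we know of no earlier sharp dimension-free bound.

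Section 3 treats static designs for the squared exponential kernel on the line, where the supremum of $\Phi_{KL}$ is found exactly for $n\ge3+144\sqrt r/(r-1)^2$. Section 4 shows that its growth rate $2r-1$ cannot be exceeded for any variogram or design. Section 5 gives the sharp lower bound on the error probability. It rests on a determinant inequality whose main step is proved in Appendix A. Section 6 contains illustrations.

## 2 Notation

A variogram $\gamma$ on a set $\mathscr X$ is here a symmetric, conditionally negative definite function that vanishes exactly on the diagonal. Examples are $\|x-x'\|^p$ on $\mathbb R^d$, $0<p\le2$. The rival models are zero-mean Gaussian fields with covariances
$$K_i(x,x')=\exp[-\alpha_i\gamma(x,x')],\qquad 0<\alpha_0<\alpha_1.\tag{1}$$
We put $r=\alpha_1/\alpha_0$ and $s=r-1$.

A design has $n\ge2$ distinct points $x_j$, kernel matrices $\mathbf K_0,\mathbf K_1$, and noise-free observations $\mathbf Y_n$. In a sequential design, each point depends measurably on the earlier observations. By successive conditioning, the density $\varphi_i$ of $\mathbf Y_n$ under model $i$ keeps its usual normal form, with $\mathbf K_i$ evaluated at the realised design. Also, $q_i=\mathbf Y_n^\top\mathbf K_i^{-1}\mathbf Y_n$ is the sum of the squared standardised innovations, and so is $\chi_n^2$ under model $i$. The log-likelihood ratio is
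$$L_n=\log(\varphi_0/\varphi_1)=\tfrac12\left[q_1-q_0+\log\det(\mathbf K_0^{-1}\mathbf K_1)\right].\tag{2}$$
The two performance measures are
$$\Phi_{KL}=\mathsf E_0\{L_n\}-\mathsf E_1\{L_n\},\qquad P_e=\tfrac12\int\min(\varphi_0,\varphi_1).$$
Here $1-P_e$ is the average hit rate when the model with the larger likelihood is selected, and no other rule does better. For a static design,
$$\Phi_{KL}=\tfrac12\left[\operatorname{tr}(\mathbf K_0^{-1}\mathbf K_1)+\operatorname{tr}(\mathbf K_1^{-1}\mathbf K_0)\right]-n.$$

By the embedding theorem of Schoenberg (1938), there are distinct $u_1,\dots,u_n\in\mathbb R^n$ with $\alpha_0\gamma(x_j,x_k)=|u_j-u_k|^2/2$. Thus $\mathbf K_0=\mathbf G_1$ and $\mathbf K_1=\mathbf G_r$, where
$$\{\mathbf G_t\}_{jk}=\exp(-t|u_j-u_k|^2/2).$$
Let $\mu_t=\mathscr N(0,t\mathbf I)$, and let $\mathcal F$ be the space of functions $f(\omega)=\sum_jc_je^{\mathrm iu_j^\top\omega}$, $c\in\mathbb C^n$. Then
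$$\|f\|_t^2:=\int|f|^2\,d\mu_t=c^*\mathbf G_tc.$$
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\sigma_k$ the $k$-th elementary symmetric function of the eigenvalues.

## 3 An explicit solution on the line

In this section $\mathscr X$ is an interval and $\gamma(x,x')=(x-x')^2$, so we can take scalar $u_j=\sqrt{2\alpha_0}\,x_j$.

### 3.1 A random-matrix representation

Let $\Omega$ be a random $n\times n$ Hermitian matrix with density proportional to $\exp(-\operatorname{tr}\Omega^2/2)$. Its eigenvalues have density proportional to $\mathcal V(\omega)^2$ with respect to $\mu_1^{\otimes n}$, where $\mathcal V$ is the Vandermonde product. We use the Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980). For $a,b\in\mathbb C^n$ and a Haar unitary matrix $U$,
$$\det(e^{a_jb_k})=\frac{\mathcal V(a)\mathcal V(b)}{\prod_{j<n}j!}\,\mathsf E\exp\operatorname{tr}[\operatorname{diag}(a)\,U\operatorname{diag}(b)\,U^*].\tag{3}$$
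For a weight $w$, let $\mathbf G[w]$ have entries $\int e^{\mathrm i(u_j-u_k)\omega}w(\omega)\,d\mu_1(\omega)$.

**Lemma 1.** *There is a random Hermitian matrix $Z$, with law depending only on the $u_j$, such that $\operatorname{tr}Z=0$ and $0<\|Z\|\le\max|u_j-u_k|$ almost surely, and the following holds. If $w(\omega)=a\,e^{b\omega+c\omega^2}$ with $a>0$, $b\in\mathbb R$ and $0\le c<1/2$, then*
$$\sigma_k(\mathbf G_1^{-1}\mathbf G[w])=\mathsf E\{F_k(Z)\},\qquad F_k(Z):=\mathsf E_\Omega\{\sigma_k(w(\Omega+\mathrm iZ))\}.$$
*Moreover, $|F_k(Z)|\le F_k(0)$.*

*Proof.* Andréief's identity gives
$$\det(\mathbf G_1+t\mathbf G[w])=\frac1{n!}\int|\det(e^{\mathrm iu_j\omega_k})|^2\prod_k[1+tw(\omega_k)]\,d\mu_1^{\otimes n}.$$
Let $Z_0=U\operatorname{diag}(u)U^*-U'\operatorname{diag}(u)U'^*$, with independent Haar matrices $U,U'$. Applying (3) to the determinant and to its conjugate, and comparing powers of $t$, yields
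$$\sigma_k(\mathbf G_1^{-1}\mathbf G[w])=\frac{\mathsf E\{\sigma_k(w(\Omega))\,e^{\mathrm i\operatorname{tr}\Omega Z_0}\}}{\mathsf E\{e^{-\operatorname{tr}Z_0^2/2}\}}.\tag{4}$$

By Ky Fan's theorem (Bhatia, 1997, Prop. III.5.3), the real parts of the eigenvalues of $\Omega+\mathrm iH$ are majorised by the eigenvalues of $\Omega$, for any Hermitian $H$. Now $|w(\xi)|\le w(\operatorname{Re}\xi)$, and $\sum_{|S|=k}\prod_{j\in S}w(\omega_j)$ is symmetric and convex on $\mathbb R^n$. Hence
$$|\sigma_k(w(\Omega+\mathrm iH))|\le\sigma_k(w(\Omega)).$$
This proves the last assertion. Since $c<1/2$, it also justifies the contour shift $\Omega\mapsto\Omega+\mathrm iZ_0$ in (4), which turns the numerator into $\mathsf E\{e^{-\operatorname{tr}Z_0^2/2}F_k(Z_0)\}$. Give $Z$ the law of $Z_0$ reweighted by $e^{-\operatorname{tr}Z_0^2/2}$. ∎

Let $z_1,\dots,z_n$ be the eigenvalues of a given $Z$. For nonempty $S\subset\{1,\dots,n\}$, put $\zeta_S=\sum_{j\in S}\theta_jz_j$, with $\theta$ uniform on the probability simplex indexed by $S$. The next lemma is a rewriting of the one-point formula of Brézin and Hikami (2016).

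**Lemma 2.** *For $w(\omega)=e^{\tau\omega-\tau^2/2}$, $\tau\in\mathbb R$,*
$$F_1(Z)=\sum_{k=0}^{n-1}\frac{\tau^{2k}}{k!}\sum_{|S|=k+1}\mathsf E_\theta\{e^{\mathrm i\tau\zeta_S}\}.$$

*Proof.* Take distinct real $h_j$ and $g\sim\mathscr N(0,\mathbf I_n)$. By (3), a symmetric function $F$ of the eigenvalues of $\Omega+\operatorname{diag}(h)$ has mean $\mathsf E\{F(h+g)\mathcal V(h+g)\}/\mathcal V(h)$. The polynomial $\mathcal V$ is harmonic, so exponential tilting of $g_j$ gives
$$\mathsf E\operatorname{tr}w(\Omega+\operatorname{diag}(h))=\sum_je^{\tau h_j}\prod_{l\ne j}\Big(1+\frac{\tau}{h_j-h_l}\Big).$$
Expanding the products produces, for each $S$ of size $k+1$, the factor $\tau^k$ times the divided difference of $e^{\tau\cdot}$ at $(h_j)_{j\in S}$. By the Hermite–Genocchi formula, that divided difference equals $\tau^k\,\mathsf E\exp(\tau\sum_S\theta_jh_j)/k!$. Both sides of the resulting identity are entire in $h$. Put $h=\mathrm iz$ and use the unitary invariance of $\Omega$. ∎

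### 3.2 Optimal designs for the squared exponential kernel

Define
$$T_n(r)=\sum_{k=0}^{n-1}\binom n{k+1}\binom{2k}k\Big(\frac{r-1}2\Big)^k,\qquad \Phi_n^*=\frac{T_n(r)+T_n(1/r)}2-n.$$
Since $\binom n{k+1}\ge\binom{n-1}k$ and $\binom{2k}k\ge4^k/(2\sqrt n)$ for $k<n$, we have
$$T_n(r)\ge(2r-1)^{n-1}/(2\sqrt n).\tag{5}$$

**Theorem 1.** *Let $K_i(x,x')=\exp[-\alpha_i(x-x')^2]$ on an interval, and consider a static $n$-point design of diameter $\delta$.*

*(i) With $\kappa=(\alpha_1-\alpha_0)\delta^2$,*
$$1-4\kappa\le\frac{\operatorname{tr}(\mathbf K_0^{-1}\mathbf K_1)}{T_n(r)}\le1,\qquad e^{-n\kappa}\le\frac{\det(\mathbf K_0^{-1}\mathbf K_1)}{r^{n(n-1)/2}}\le1.$$

*(ii) We always have $\Phi_{KL}\le\Phi_n^*+n\sqrt r/2$, and $\Phi_{KL}\to\Phi_n^*$ as $\delta\to0$.*

*(iii) If $n\ge3+144\sqrt r/(r-1)^2$, then $\Phi_{KL}<\Phi_n^*$. In that case $\Phi_n^*$ is the supremum of the criterion, and it is not attained.*

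The determinant estimate in (i) is essentially known (cf. Floater, 2026) and is included for later use.

*Proof.* We have $\mathbf K_1=\mathbf G[w_r]$, where
$$w_r(\omega)=r^{-1/2}e^{(1-1/r)\omega^2/2}=\mathsf E\{e^{\tau\omega-\tau^2/2}\},\qquad\tau\sim\mathscr N(0,s).$$
For this weight, averaging Lemma 2 over $\tau$ gives $F_1(0)=T_n(r)$ and
$$T_n(r)-F_1(Z)=\sum_{k=0}^{n-1}\frac1{k!}\sum_{|S|=k+1}\mathsf E_{\tau,\theta}\{\tau^{2k}(1-\cos\tau\zeta_S)\}.\tag{6}$$
Integrating over the $n^2$ real coordinates of $\Omega$ gives $F_n(Z)=r^{n(n-1)/2}e^{-s\operatorname{tr}Z^2/2}$. Hence
$$\det(\mathbf K_0^{-1}\mathbf K_1)=\beta\,r^{n(n-1)/2},\qquad\beta=\mathsf E\{e^{-s\operatorname{tr}Z^2/2}\}<1.$$

(i) The determinant bounds follow from $s\operatorname{tr}Z^2\le2n\kappa$. The upper bound on the trace holds because every term of (6) is nonnegative. For the lower bound, $\operatorname{tr}Z=0$ implies that the average of $\mathsf E_\theta\zeta_S^2$ over $|S|=k+1$ is at most
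$$\mathsf E\Big\{\sum\theta_j^2\Big\}\frac{\operatorname{tr}Z^2}n=\frac{2\operatorname{tr}Z^2}{(k+2)n}.$$
Using $1-\cos t\le t^2/2$ and $\mathsf E\tau^{2k+2}=(2k+1)s\,\mathsf E\tau^{2k}$, we find that (6) is at most $2sT_n(r)\operatorname{tr}Z^2/n\le4\kappa T_n(r)$.

(ii) Formula (4) holds for $w_t$ with any $t>0$. It shows that $\operatorname{tr}(\mathbf G_1^{-1}\mathbf G_t)\to\mathsf E\operatorname{tr}w_t(\Omega)$ as $\delta\to0$. This limit is the integral of a fixed polynomial against $\mu_t$, and hence a polynomial in $t$. It equals $T_n(t)$ for $t>1$, and so for all $t>0$. Applying this to the points $\sqrt r\,u_j$ with $t=1/r$ gives $\operatorname{tr}(\mathbf K_1^{-1}\mathbf K_0)\to T_n(1/r)$. Thus $\Phi_{KL}\to\Phi_n^*$.

The trace of an inverse is $\sigma_{n-1}/\sigma_n$, so the same limit shows that $T_n(1/r)=F_{n-1}(0)/F_n(0)$. Lemma 1 then gives $\beta\operatorname{tr}(\mathbf K_1^{-1}\mathbf K_0)\le T_n(1/r)$. Moreover $\operatorname{tr}(\mathbf K_1^{-1}\mathbf K_0)\le n\sqrt r$, since $w_r\ge r^{-1/2}$. Therefore
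$$\operatorname{tr}(\mathbf K_1^{-1}\mathbf K_0)\le T_n(1/r)+(1-\beta)\,n\sqrt r.\tag{7}$$
With (i), this proves (ii).

(iii) Keep only $k=2$ in (6). With $b=s\zeta_S^2$,
$$\tfrac12\mathsf E_\tau\{\tau^4(1-\cos\tau\zeta_S)\}=\tfrac{s^2}2\left[3-(3-6b+b^2)e^{-b/2}\right]\ge s^2(1-e^{-b/2}).$$
The inequality amounts to $1-6b+b^2\le e^{b/2}$. This is clear for $b\le6$, and for $b=6+t$ it follows from $1+6t+t^2\le e^3(1+t/2+t^2/8)$.

Let $j\in S$ maximise $|z_j|$. Then $|\zeta_S|\ge(2\theta_j-1)_+|z_j|$, and $\mathsf E(2\theta_j-1)_+^2=1/24$. By concavity of $1-e^{-t}$,
$$\mathsf E_\theta\{1-e^{-s\zeta_S^2/2}\}\ge\frac1{24}(1-e^{-sz_j^2/2})\ge\frac1{72}\sum_{l\in S}(1-e^{-sz_l^2/2}).$$
Sum over the triples $S$, use the subadditivity of $1-e^{-t}$, and average over $Z$. This gives
$$T_n(r)-\operatorname{tr}(\mathbf K_0^{-1}\mathbf K_1)\ge\frac{s^2(n-1)(n-2)}{144}(1-\beta).$$
Under the condition on $n$, the right-hand side exceeds $(1-\beta)n\sqrt r$. Combining this with (7) completes the proof. ∎

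## 4 Divergence-based discrimination

We return to an arbitrary variogram, so that $u_j\in\mathbb R^n$. Passing from model 0 to model 1 is a random translation in the spectral domain:
$$\|f\|_r^2=\mathsf E\|f(\cdot+\tau)\|_1^2,\qquad\tau\sim\mathscr N(0,s\mathbf I).$$
Translations in a few directions are controlled by Section 3. We shall see that the remaining directions contribute little.

### 4.1 Random translations

**Lemma 3.** *Let $\Pi$ be an orthogonal projector of rank $m$, $1\le m\le n$, and let $\tau\sim\mathscr N(0,v\Pi)$. Then, for $f\in\mathcal F$,*
$$\mathsf E\|f(\cdot+\tau)\|_1^2\le\min\{n^m,\,n4^{n-1}\}\,(1+2v)^{n-1}\|f\|_1^2.$$

*Proof.* On the line, and for fixed $\tau$, we have $\|f(\cdot+\tau)\|_1^2=\int|f|^2w\,d\mu_1$ with $w$ as in Lemma 2. Bounding the largest eigenvalue of $\mathbf G_1^{-1}\mathbf G[w]$ by its trace, Lemmas 1 and 2 give
$$\|f(\cdot+\tau)\|_1^2\le\sum_{k=0}^{n-1}\binom n{k+1}\frac{|\tau|^{2k}}{k!}\,\|f\|_1^2.$$
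By Fubini's theorem this holds in any dimension, because $f$ is a sum of at most $n$ exponentials on each line parallel to $\tau$. For $k<n$, the chi-squared moments satisfy
$$\frac{\mathsf E|\tau|^{2k}}{k!}\le(2v)^k\binom{n+m-2}{m-1}\le(2v)^k\min\{n^{m-1},4^{n-1}\}.$$
Conclude with $\binom n{k+1}\le n\binom{n-1}k$. ∎

Let $f_1,\dots,f_n$ be the Gram–Schmidt orthonormalisation of the functions $e^{\mathrm iu_j^\top\omega}$ in $L^2(\mu_1)$. In this basis, the derivative $D_\tau=\tau^\top\nabla$ on $\mathcal F$ is upper triangular, with purely imaginary diagonal. Let $N_\tau$ be its strictly upper triangular part. Define a real positive semidefinite matrix $\mathbf Q$ by
$$\tau^\top\mathbf Q\tau=\|N_\tau\|_F^2.$$
Gaussian integration by parts gives
$$\sum_j\int[(\tau^\top\omega)^2-|\tau|^2]\,|f_j|^2d\mu_1=\sum_j\int D_\tau^2|f_j|^2d\mu_1=\operatorname{tr}(D_\tau+D_\tau^*)^2=2\tau^\top\mathbf Q\tau.\tag{8}$$

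A bound on translations yields a bound on $\mathbf Q$. Let $\tau\sim\mathscr N(0,v\Pi)$, with $0<v\le1$ and $\Pi$ an orthogonal projector. Suppose that $\mathsf E\|f(\cdot+\tau)\|_1^2\le e^B\|f\|_1^2$ on $\mathcal F$, with $B\ge0$. We have
$$\mathsf E\|f_j(\cdot+\tau)\|_1^2=(1+v)^{-\operatorname{tr}\Pi/2}\int|f_j|^2\exp\Big(\frac{v|\Pi\omega|^2}{2(1+v)}\Big)d\mu_1.$$
Jensen's inequality therefore gives $\int|\Pi\omega|^2|f_j|^2d\mu_1\le(1+v)\operatorname{tr}\Pi+4B/v$. By (8),
$$\operatorname{tr}(\mathbf Q\Pi)\le vn^2/2+2nB/v.\tag{9}$$
Lemma 3 allows $\Pi=\mathbf I$, $v=1$ and $B=3n$, so that $\operatorname{tr}\mathbf Q\le8n^2$.

Let $\Pi_m$ project onto the orthogonal complement of $m$ leading eigenvectors of $\mathbf Q$. Then $\|\mathbf Q\Pi_m\|\le8n^2/m$.

**Lemma 4.** *For $1\le m\le n$, $v>0$, $\tau\sim\mathscr N(0,v\Pi_m)$ and $f\in\mathcal F$,*
$$\mathsf E\|f(\cdot+\tau)\|_1^2\le4\exp\{10(vn^2)^{1/3}+27(vn^2/m)^{1/2}\}\,\|f\|_1^2.$$

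*Proof.* Translation by $\tau$ acts as $e^{D_\tau}$. Put $q=\tau^\top\mathbf Q\tau$. We use an estimate of Gil' (2003),
$$\|e^{D_\tau}\|\le\sum_{k\ge0}q^{k/2}/(k!)^{3/2},$$
whose proof is short. Let $A$ be the matrix of absolute values of the entries of $N_\tau$, with columns of norms $a_j$. As the diagonal of $D_\tau$ is imaginary, the iterated Duhamel formula bounds $e^{D_\tau}$ entrywise by $e^A$. By Cauchy–Schwarz, column $j$ of $A^{k+1}$ has squared norm at most $a_j^2$ times the sum of the squared norms of columns $1,\dots,j-1$ of $A^k$. Hence, for $k\ge1$,
$$\|A^k\|_F^2\le\sum_{j_1<\dots<j_k}a_{j_1}^2\cdots a_{j_k}^2\le q^k/k!,$$
which proves the estimate. A further use of Cauchy–Schwarz gives $\|e^{D_\tau}\|^2\le2\sum_k(2q)^k/(k!)^3$.

Gaussian integration by parts shows that $\mathsf Eq^{k+1}\le v(\operatorname{tr}\mathbf Q+2k\|\mathbf Q\Pi_m\|)\,\mathsf Eq^k$. Therefore
$$\mathsf Eq^k\le(8vn^2)^k(1+2k/m)^k\le(8vn^2)^k\left[2^k+(4e/m)^kk!\right].$$
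It follows that
$$\mathsf E\|e^{D_\tau}\|^2\le2\sum_k\frac{(32vn^2)^k}{(k!)^3}+2\sum_k\frac{(64evn^2/m)^k}{(k!)^2}.$$
Finally, $\sum_ky^k/(k!)^p\le\exp(py^{1/p})$ for $p\ge1$. ∎

### 4.2 A bound for all designs

**Theorem 2.** *There is a constant $C_r$, depending only on $r$, such that for every pair of kernels (1) and every static or sequential $n$-point design,*
$$\mathbf K_0/n\preceq\mathbf K_1\preceq\Lambda_n\mathbf K_0,\qquad\Lambda_n=(2r-1)^n\exp(C_r\,n^{2/3}\log n),\tag{10}$$
*and*
$$\Phi_{KL}\le\tfrac n2\left[\Lambda_n+n+\log(n\Lambda_n)\right]=(2r-1)^{n+o(n)}.$$
*If $\mathscr X\subset\mathbb R^d$ contains a segment and $\gamma(x,x')=\|x-x'\|^2$, then static designs on that segment achieve $\Phi_{KL}=(2r-1)^{n+o(n)}$.*

*Proof.* Take $m=\lceil n^{2/3}\rceil$. Split $\tau\sim\mathscr N(0,s\mathbf I)$ into its independent components $(\mathbf I-\Pi_m)\tau$ and $\Pi_m\tau$. Since $\mathcal F$ is translation invariant, Lemma 3 applies to the first and Lemma 4 to the second. This gives $\|f\|_r^2\le\Lambda_n\|f\|_1^2$, which is the upper bound in (10).

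Vybíral (2020) shows that $\mathbf M\circ\mathbf M\succeq\mathbf 1\mathbf 1^\top/n$ for every real $n\times n$ correlation matrix $\mathbf M$, where $\circ$ is the entrywise product. Together with Schur's product theorem, this gives $\mathbf G_r=\mathbf G_1\circ\mathbf G_{s/2}\circ\mathbf G_{s/2}\succeq\mathbf G_1/n$.

For every realised design we now have $q_1\le nq_0$, $q_0\le\Lambda_nq_1$ and $n^{-n}\le\det(\mathbf K_0^{-1}\mathbf K_1)\le\Lambda_n^n$. Inserting these in (2) and using $\mathsf E_i\{q_i\}=n$ gives the bound on $\Phi_{KL}$. The last assertion follows from Theorem 1(i) and (5), for any design with $\kappa\le1/8$. ∎

The inequalities (10) are linear in the kernels. They therefore extend, with the bound on $\Phi_{KL}$, to mixtures $K_i=\int e^{-a\alpha_i\gamma}\,d\pi(a)$, where $\pi$ is a probability measure on $(0,\infty)$. This covers Matérn kernels with a common variance and smoothness and inverse correlation lengths $\theta_0<\theta_1$, with $r=(\theta_1/\theta_0)^2$.

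## 5 Optimal hit rates

The divergence is driven by the largest eigenvalue of $\mathbf K_0^{-1}\mathbf K_1$, whereas the error probability is driven by the determinant. Theorem 2 does not give the right constant for the latter. Differentiating the density of $\mu_t$ and using (8), we get
$$\frac d{dt}\log\det\mathbf G_t\Big|_{t=1}=\frac12\sum_j\int(|\omega|^2-n)|f_j|^2d\mu_1=\operatorname{tr}\mathbf Q.\tag{11}$$
A single direction can contribute about $n^2/2$ to this trace, as Theorem 1(i) shows. The next lemma, proved in Appendix A, says that several directions together cannot contribute more.

**Lemma 5.** *Fix $m$. As $n\to\infty$, uniformly over the $u_j$ and over orthogonal projectors $\Pi$ of rank $m$,*
$$\operatorname{tr}(\mathbf Q\Pi)\le\frac{n^2}2+O_m\Big(\frac{n^2}{\sqrt{\log n}}\Big).$$

**Theorem 3.** *There is an absolute sequence $0\le\varepsilon_n\to0$ such that, for every pair of kernels (1) and every static or sequential $n$-point design,*
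$$\det\mathbf K_1\le r^{(1+\varepsilon_n)n^2/2}\det\mathbf K_0\tag{12}$$
*and*
$$P_e\ge\tfrac12\,(12n)^{-n/2}\,r^{-(1+\varepsilon_n)n^2/4}.\tag{13}$$
*If $\gamma(x,x')=\|x-x'\|^2$ and $\alpha_0,\alpha_1$ are fixed, every sequence of static designs on a fixed segment has $P_e=r^{-n^2/4+o(n^2)}$.*

*Proof.* Fix $m$ and combine (9) with Lemma 4 for $v=m^{-1/3}$. This gives
$$\operatorname{tr}(\mathbf Q\Pi_m)\le55\,m^{-1/3}n^2+O_m(n^{5/3}).$$
Lemma 5 applies to $\mathbf I-\Pi_m$. Hence
$$\limsup_{n\to\infty}\ \sup_{u_1,\dots,u_n}\frac{\operatorname{tr}\mathbf Q}{n^2}\le\frac12+55\,m^{-1/3}.$$
Since $m$ is arbitrary, $\operatorname{tr}\mathbf Q\le(1+\varepsilon_n)n^2/2$. Applying (11) to the points $\sqrt t\,u_j$ bounds $t\,\frac d{dt}\log\det\mathbf G_t$ by the same quantity. Integration from $1$ to $r$ proves (12).

On the event $\{q_0\le1\}$, (10) gives $q_1\le n$. By (2) and (12), on this event
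$$\min(\varphi_0,\varphi_1)\ge e^{-n/2}\,r^{-(1+\varepsilon_n)n^2/4}\,\varphi_0.$$
Under model 0, the event contains the cube on which all $n$ standardised innovations lie in $[-n^{-1/2},n^{-1/2}]$. Its probability is thus at least $[2/(\pi en)]^{n/2}$. As $\pi e^2/2<12$, (13) follows.

For the last assertion, consider the rule that selects model 0 when $q_0\le n^3$. Under model 0 it errs with probability at most $e^{-n^3/4}\,\mathsf E_0\{e^{q_0/4}\}=2^{n/2}e^{-n^3/4}$. Under model 1, the error probability is at most the maximum of $\varphi_1$ times the volume of $\{q_0\le n^3\}$, and hence at most $n^{3n/2}\det(\mathbf K_0^{-1}\mathbf K_1)^{-1/2}$. By Theorem 1(i), this is $r^{-n^2/4}e^{O(n\log n)}$. ∎

The matrix $\mathbf K_1$ is the entrywise $r$-th power of the infinitely divisible correlation matrix $\mathbf K_0$. Inequality (12) is thus an asymptotically sharp reverse of Oppenheim's inequality $\det\mathbf K_1\ge\det\mathbf K_0$ for such matrices.

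## 6 Examples

**Example 1: exponential and squared exponential kernels.** Take $\alpha_0=1$, $\alpha_1=10$ and $n=11$, as in Example 2 of Yousefi et al. (2022). For $\gamma(x,x')=|x-x'|$ on the line, the ratio of the spectral densities lies in $[1/r,r]$. Every static design therefore has $\Phi_{KL}\le n(r-1)^2/(2r)<45$. For $\gamma(x,x')=(x-x')^2$, Theorem 1(iii) applies as soon as $n\ge9$, and the supremum is $\Phi_{11}^*\simeq5.9\times10^{11}$. By Theorem 1(i), any eleven points in an interval of length $0.05$ reach more than 90% of it.

**Example 2: grids and transects.** For the squared exponential kernel on a product grid with $n=k^d$ points, the kernel matrices are Kronecker products. For fixed $d$, Theorem 1(i) and (10) give $\Phi_{KL}\le\exp O(n^{1/d})$. The proof of (13) likewise gives $P_e\ge\exp[-O(n^{1+1/d})]$. When $d\ge2$, placing the same number of points on one short segment raises these exponents to orders $n$ and $n^2$.

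**Example 3: different smoothness.** Some link between the two kernels is needed for any such limit. For the Matérn 3/2 and 5/2 kernels, a second difference with step $h$ has variances of orders $h^3$ and $h^4$, respectively. Three points then suffice to make $\Phi_{KL}\to\infty$ and $P_e\to0$ as $h\to0$.

## 7 Conclusions

For noise-free observations and kernels (1) with fixed $r$, an error probability $\epsilon\to0$ requires at least $(2-o(1))\sqrt{\log(1/\epsilon)/\log r}$ observations. The squared exponential kernel on a segment achieves this. Neither additional dimensions nor sequential selection can improve the constant 2, or the growth rate $2r-1$ of $\Phi_{KL}$.

These limits hold over the whole class, and rough kernels can stay far below them. The extremal designs are also badly conditioned, and observation noise changes the rates entirely (cf. Qaqish et al., 2026). We have not determined whether the threshold in Theorem 1(iii) can be removed, or whether (12) holds with exponent exactly $n(n-1)/2$ for every variogram.

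## Appendix

### A Proof of Lemma 5

The argument was suggested by the monotonicity formula for minimal surfaces and by the area inequality of Alexander et al. (1972), although it uses neither. Identity (16) is a Ward identity of the kind familiar from random normal matrices (Ameur et al., 2019). Throughout, $n$ is large, $\lambda=\log n$, and implied constants depend only on $m$.

#### A.1 A family of quadratic forms

Rotate so that $\Pi$ projects onto the first $m$ coordinates, and write $\omega=(\omega',\omega'')$. Replace $f\in\mathcal F$ by its Bargmann (1961) transform in $\omega'$,
$$z\mapsto\mathsf E\{f(z+\omega',\cdot)\},\qquad z\in\mathbb C^m,\quad\omega'\sim\mathscr N(0,\mathbf I_m).$$
We keep the name $f$ for this entire function, which takes values in $L^2(\mathscr N(0,\mathbf I_{n-m}))$. As one checks on exponentials, the transform is an isometry for the weight $\nu(z)=\pi^{-m}e^{-|z|^2}$. It turns $\partial/\partial\omega_k$ into $\partial_k=\partial/\partial z_k$, whose adjoint is multiplication by $z_k$. Inner products are linear in their first argument.

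Write $\partial_kf_j=\sum_{i\le j}A^k_{ij}f_i$ and put
$$a_{ij}=\sum_{k\le m}|A^k_{ij}|^2,\qquad b_j=\sum_{i<j}a_{ij},$$
with $b_j=0$ for $j\notin\{1,\dots,n\}$. Then $\operatorname{tr}(\mathbf Q\Pi)=\sum_jb_j$.

For $c\in\mathbb R^n$, define
$$B_c(y,z)=\Big\|\sum_jc_jf_j(z)\otimes\overline{f_j(y)}\Big\|^2\nu(y)\nu(z)=\sum_{i,j}c_ic_j\langle f_i(z),f_j(z)\rangle\langle f_j(y),f_i(y)\rangle\,\nu(y)\nu(z).$$
This function is nonnegative and symmetric. Its marginal is $\rho_c(z)=\sum_jc_j^2\|f_j(z)\|^2\nu(z)$, of mass $|c|^2$. The function $B_c$ and its derivatives have Gaussian decay, which justifies the integrations by parts below.

Identify $\mathbb C^m$ with $\mathbb R^{2m}$. For a smooth real function $\psi$ with bounded Hessian, consider the quadratic form
$$\mathcal E_\psi(c)=\frac12\iint[\nabla\psi(z)-\nabla\psi(y)]\cdot(z-y)\,B_c\,dy\,dz.$$
Write $\mathcal E_0$ for the case $\psi=|z|^2/2$. The adjoint relation gives $\int|z|^2\|f_j\|^2\nu=m+\sum_ia_{ij}$ and $\iint z_k\bar y_kB_c=\sum_{i,j}c_ic_j|A^k_{ij}|^2$. Hence
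$$\mathcal E_0(c)=m|c|^2+\sum_{i<j}a_{ij}c_j(c_j-c_i).\tag{14}$$
For $l\in\mathbb Z$, let $c^l$ have components $1_{\{j\le l\}}$. By (14) and the nonnegativity of $\mathcal E_0$,
$$\mathcal E_0(c^l)\le mn,\qquad b_{l'+1}\le\mathcal E_0(c^l-c^{l'})\le4mn\quad(l'<l).\tag{15}$$

#### A.2 An identity and an inequality

Since $A^k$ is upper triangular,
$$\int\bar y_kB_{c^l}(y,z)\,dy=\nu(z)\sum_{j\le l}\langle\partial_kf_j(z),f_j(z)\rangle=\partial_k\rho_{c^l}(z)+\bar z_k\,\rho_{c^l}(z).$$
In real notation, this reads $\int(y-z)B_{c^l}\,dy=\frac12\nabla\rho_{c^l}(z)$. By symmetry of $B_{c^l}$ and integration by parts,
$$\mathcal E_\psi(c^l)=\frac12\int\Delta\psi\;\rho_{c^l}.\tag{16}$$

For general $c$, about half of this value is a lower bound. Suppose that $\psi$ is convex and that its third and fourth derivatives are bounded by $\eta$. We claim that
$$\mathcal E_\psi(c)\ge\frac14\int\Delta\psi\;\rho_c-O(\eta)\iint(1+|z-y|)B_c.\tag{17}$$

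Put $x=(y+z)/2$ and $h=z-y$. Since $|y|^2+|z|^2=|h|^2+2\operatorname{Re}\sum_kz_k\bar y_k$, the function $F=e^{|h|^2}B_c$ is the squared norm of a holomorphic function of $(\bar y,z)$. Thus $\xi\mapsto F(y+\bar\xi v,z+\xi v)$ is subharmonic on $\mathbb C$ for each $v\in\mathbb C^m$. This displacement moves $x$ by $(\operatorname{Re}\xi)v$ and $h$ by $2\mathrm i(\operatorname{Im}\xi)v$. Let $J$ denote multiplication by $\mathrm i$ on $\mathbb R^{2m}$. It follows that, for every real $M\succeq0$,
$$4\operatorname{tr}(M\nabla_h^2F)+\operatorname{tr}(JMJ^\top\nabla_x^2F)\ge0.$$
Take $M=\int_{-1/2}^{1/2}\nabla^2\psi(x+th)\,dt$, multiply by $e^{-|h|^2}$, and integrate by parts twice. The first and second derivatives of $M$ are $O(\eta)$, so
$$\iint(4h^\top Mh-2\operatorname{tr}M)B_c\ge-O(\eta)\iint(1+|h|)B_c.$$
Now $h^\top Mh=[\nabla\psi(z)-\nabla\psi(y)]\cdot h$ and $\operatorname{tr}M=\Delta\psi(z)+O(\eta|h|)$. This proves (17).

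#### A.3 A convex function with small Laplacian

Fix $l\le n$ and let $\rho=\rho_{c^l}$, which has mass $l_+=\max(l,0)$. We construct a smooth convex $\psi$ satisfying, uniformly in $z$,
$$|\nabla\psi(z)-z|=O(\sqrt n\,\lambda^{-3/2}),\qquad\nabla^2\psi=O(\lambda),\qquad\nabla^3\psi,\ \nabla^4\psi=O(\lambda^{-1/2}),\tag{18}$$
and
$$\int\Delta\psi\;\rho\le2l_++O(n\lambda^{-1/2}).\tag{19}$$
The function $|z|^2/2$ would give $2ml_+$ in (19), so this is the step that removes the dimension.

For $\lambda^2\le R\le\sqrt n/\lambda^2$, set
$$g_R(z)=e^{-|z|^2/(2R^2)},\qquad p_R=\rho*g_R+1/\lambda,\qquad\psi_R=|z|^2/2+R^2\log p_R.$$
Let $\psi$ be the average of $\psi_R$ over this range with respect to $dR/R$.

Derivatives of $g_R$ of order $j\le4$ are $O(R^{-j}\lambda^{j/2}g_R)$ on $\{|z|\le3R\sqrt\lambda\}$, and $O(R^{-j}n^{-2})$ elsewhere. Since $\rho$ has mass at most $n$ and $p_R\ge1/\lambda$, those of $p_R$ are $O(R^{-j}\lambda^{j/2}p_R)$. Derivatives of $R^2\log p_R$ of order $1\le j\le4$ are therefore $O(R^{2-j}\lambda^{j/2})$. This gives (18).

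We can write $p_R=\tilde\rho*g_R$, with $\tilde\rho=\rho+\lambda^{-1}(2\pi R^2)^{-m}$. Then $R^2\nabla^2\psi_R(z)$ is the covariance matrix of the probability density proportional to $\tilde\rho(y)g_R(z-y)$. So $\psi_R$ is convex. Bounding the variance by the second moment about $z$ gives
$$\Delta\psi_R\le R\,\partial_R\log p_R+\frac{2m}{\lambda p_R}.\tag{20}$$

For the last term, note that $1/(\lambda p_R)\le1/\lambda+(1-\rho*g_R)_+$. Cauchy–Schwarz gives $B_{c^l}(y,z)\le\rho(y)\rho(z)$, and $B_{c^l}$ has marginal $\rho$. Hence
$$\int\rho\,(1-\rho*g_R)_+\le\iint[1-g_R(z-y)]B_{c^l}\le\frac{\mathcal E_0(c^l)}{R^2}\le\frac{mn}{R^2}.$$
So the last term of (20) contributes $O(n/\lambda)$ to $\int\Delta\psi\,\rho$.

The first term telescopes. As $1/\lambda\le p_R\le n+1$, its average over $R$ is at most
$$\frac{\log[\lambda(n+1)]}{\lambda/2-4\log\lambda}=2+O\Big(\frac{\log\lambda}\lambda\Big).$$
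This proves (19).

#### A.4 Averaging over consecutive indices

Keep $l$, $\rho$ and $\psi$ as above. Put
$$I=\int\Delta\psi\,\rho,\qquad w=\lceil\lambda\rceil,\qquad\bar c=\frac1w\sum_{a=0}^{w-1}c^{l+a}.$$
Because $\mathcal E_\psi$ is a quadratic form,
$$\frac1{w^2}\sum_{0\le a'<a<w}\mathcal E_\psi(c^{l+a}-c^{l+a'})=\frac1w\sum_{a=0}^{w-1}\mathcal E_\psi(c^{l+a})-\mathcal E_\psi(\bar c).\tag{21}$$

Consider the right-hand side. The function $\rho_{c^{l+a}}-\rho$ is nonnegative with mass at most $w$. So (16) and (18) give $\mathcal E_\psi(c^{l+a})\le I/2+O(\lambda^2)$. Next, $\rho_{\bar c}\ge\rho$ and $|\bar c|^2\le n$, while $\mathcal E_0(\bar c)\le mn$ by convexity. So (17), (18) and Cauchy–Schwarz give $\mathcal E_\psi(\bar c)\ge I/4-O(n\lambda^{-1/2})$. By (19), the right-hand side of (21) is at most $l_+/2+O(n\lambda^{-1/2})$.

On the left-hand side, each $c=c^{l+a}-c^{l+a'}$ has $|c|^2\le w$. By (15), (18) and Cauchy–Schwarz,
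$$|\mathcal E_\psi(c)-\mathcal E_0(c)|\le\sup_z|\nabla\psi(z)-z|\;\sqrt{2w\,\mathcal E_0(c)}=O(n/\lambda).$$
Thus $\mathcal E_\psi(c)\ge b_{l+a'+1}-O(n/\lambda)$, and (21) yields
$$\frac1{w^2}\sum_{k=1}^{w-1}(w-k)\,b_{l+k}\le\frac{l_+}2+O(n\lambda^{-1/2}).$$

Sum this over $l=1-w,\dots,n-1$. Every $b_j$ receives total weight $(w-1)/(2w)$, so
$$\frac{w-1}{2w}\sum_jb_j\le\frac{n^2}4+O(n^2\lambda^{-1/2}).$$
Since $\sum_jb_j=\operatorname{tr}(\mathbf Q\Pi)$, the lemma follows. ∎
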